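# Subset Selection From Biased Rankings: Nearly Tight Bounds on the Number of Voters in the Utility-Based Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Boehmer, Celis, Huang, Mehrotra, and Vishnoi (ICML 2023) studied how many biased rankings a group quota needs in order to recover a committee of nearly optimal unbiased score. In their utility-based model, their bounds for the SNTV score are exponential in the number $m$ of candidates. We determine, up to a factor $O(\log m)$, how many rankings the best quota-respecting algorithm needs to nearly maximize the expected SNTV score in this model. As in their basic model, the noise is uniform and the correct quota is given. Our lower bound assumes that the permitted error is at most a small constant and that each group is at least three times as large as the committee.

The answer is an explicit function of the bias, the group sizes, the quota, and the accuracy. For fixed nonzero bias, fixed accuracy, and a fixed committee size with seats for both groups, it is $\widetilde\Theta(m_1^{3/2}+m_2^2)$, where $m_1$ and $m_2$ count the advantaged and disadvantaged candidates. One algorithm attains the upper bound for all multiwinner score functions at once, without knowing the bias. We also locate the depth below which truncated rankings make SNTV require exponentially many voters.

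## 1 Introduction

Shortlists and committees are often chosen by aggregating rankings. A multiwinner score function turns $n$ rankings of $m$ candidates into a value for each committee of size $k$. For example, single non-transferable vote (SNTV) counts the voters whose favorite is in the committee. When voters undervalue one group of candidates, a committee that scores well on their reported rankings can score badly on their unbiased, or *latent*, rankings. A common response is to reserve $\ell$ seats for that group.

Boehmer et al. [BCH+23] analyze this intervention. Their main example is a *utility-based model* adapted from Kleinberg and Raghavan [KR18]. A voter's utility for a candidate is an intrinsic value times uniform noise, and bias multiplies the utilities of disadvantaged candidates by $\theta\le 1$. Given the correct quota, their greedy algorithm is nearly optimal with $\theta^{-2}\,\mathrm{poly}(m)$ voters for the Borda score. For SNTV and Chamberlin–Courant, their bound is $\theta^{-2(m-1)}\,\mathrm{poly}(m)$ [BCH+23, Theorem 4.3]. They also give an exponential lower bound for SNTV [BCH+23, Section 6].

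That lower bound concerns one procedure: maximizing the observed score subject to the quota. It is not hard to evade, because bias does not affect comparisons inside a group. This leaves a question: *how many voters does bias cost an algorithm that may use the rankings in any way?*

**Our Contributions.** Let the advantaged and disadvantaged groups have $m_1$ and $m_2$ candidates and receive $k_1=k-\ell$ and $k_2=\ell$ seats. Define

$$
\Psi \;=\; m\;+\;\frac{k_1^2}{k^2}\,m_2^2\,\min\Big\{\frac1{k_1},\,1-\theta\Big\}\;+\;\frac{k_2^2}{k^2}\,m_1^2\,\min\Big\{\frac1{k_2},\,\sqrt{\frac{1-\theta}{\theta m_1}}\Big\},
\tag{1}
$$

where a term with $k_g=0$ is zero. We prove the following in the utility-based model with uniform noise and the correct quota.

1. **Lower bound (Theorem 6.1).** Let $m_1,m_2\ge 3k$ and $\varepsilon\le 1/150$. Every algorithm that meets the quota needs $\Omega(\Psi/\varepsilon^2)$ voters to obtain a $1-\varepsilon$ fraction of the optimal expected SNTV score. This holds even if it knows $\theta$ and reads the full rankings. If each $k_g$ is zero or $\Omega(k)$, it also holds for algorithms that ignore the quota.
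2. **Matching algorithm (Theorem 4.2).** With $O(\Psi\log m/\varepsilon^2)$ voters, one committee achieves this fraction for every multiwinner score function. So SNTV is a hardest function in the class, up to the logarithm.
3. **Truncated rankings (Theorem 7.1).** Fix $\theta<1$, $k$, $\ell\geq1$, and a small $\varepsilon$, and let both groups have at least $3k$ members. Polynomially many voters suffice if the top $\lceil(1-\theta)m_1\rceil+k$ positions are visible. SNTV needs exponentially many in $m_1$ if only the top $\lambda m_1$ are visible, for any fixed $\lambda<1-\theta$.

Boehmer et al. evaluate a committee on the latent rankings of the sampled voters, rather than in expectation. The upper bound in item 2 also holds for that objective, for each fixed score function. The lower bound in item 1 holds for it in the range $n\ge 3m\varepsilon^{-2}\ln(24m)$.

| Bias | Group sizes | Order of $\Psi$ |
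|---|---|---|
| none ($\theta=1$) | any | $m$ |
| $1/2\le\theta\le1$ | $m_1=m_2$ | $m+(1-\theta)m^2$ |
| fixed $\theta\in(0,1)$ | any | $m_1^{3/2}+m_2^2$ |
| $\theta\le 1/m$ | any | $m^2$ |

*Table 1: The bound (1) for constant $k$ and $1\le \ell<k$.*

The term $m_2^2$ is the cost of filling the *advantaged* seats. With equal groups and fixed bias, these seats are harder to fill correctly than the reserved ones. The reason is that two nearly equal candidates are best told apart by how often they beat a crowd of close rivals. Bias pushes a disadvantaged crowd well below the strongest advantaged candidates, where it no longer separates them. A strong disadvantaged candidate lands in the middle of the advantaged crowd, which still measures its utility to within about $m_1^{-1/2}$.

## 2 Other Related Work

Quotas as a remedy for multiplicative bias were analyzed for selection by [KR18], for ranking by [CMV20], and for submodular objectives by [MV23]. These works take numerical inputs. The observation that such bias preserves the order inside each group goes back to [KR18]. The computational complexity of committee elections with quotas is studied in [BFI+18, CHV18]. Ferrara et al. [FBF+24] estimate group biases from pairwise comparisons. To our knowledge, the bounds of [BCH+23] were the best available for our problem.

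Without bias, the number of sampled voters needed is studied for winner prediction by [BD21] and for proportional committees by [Keh26]. Truncated ballots are studied by [BS20]. After taking logarithms, our latent model is a Thurstone random utility model. Vojnović and Yun [VY17] showed that large comparison sets are exceptionally informative in such models when the noise is uniform. The same effect of a sharp upper endpoint appears here, and we quantify how much of it survives bias. Saha and Gopalan [SG20] identify a best item in random utility models from pairwise counts on adaptively chosen subsets.

Several of our tools are classical. The algorithm uses counts akin to exceedance statistics [Ros54]. The lower bound uses an Assouad-type argument [Tsy09] and a volume formula for rank probabilities in the spirit of [Hoe51].

## 3 Models of Scores, Bias, and Quotas

The candidate set $C$ is partitioned into nonempty groups $G_1$ (advantaged) and $G_2$ (disadvantaged), with $m_g=|G_g|$. A *committee* is a set of $k\ge1$ candidates. We write $x\lesssim y$ if $x\le Ky$ for an absolute constant $K$. We also write $x_+=\max\{x,0\}$ and $T+c=T\cup\{c\}$.

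### 3.1 Score Functions

**Definition 3.1 (Multiwinner score function).** A score function assigns a value $f(S,\succ)\ge0$ to each set $S\subseteq C$ and ranking $\succ$. The value depends only on the positions that $S$ occupies. It is monotone and submodular in $S$, and it does not decrease when a member is replaced by a higher-ranked nonmember.

This class contains the class of [BCH+23, Definition 3.2]. Examples are SNTV ($f=1$ if $S$ contains the top candidate, and $0$ otherwise), Borda ($f=\sum_{c\in S}(m-\mathrm{pos}(c))$), and $\ell_1$-Chamberlin–Courant, or $\ell_1$-CC ($f=\max_{c\in S}(m-\mathrm{pos}(c))$).

We assume $f(\emptyset)=0$, since subtracting this constant only makes multiplicative guarantees harder. Write $f_T(c)=f(T+c)-f(T)$, and let $\tau$ be the value of the top candidate alone. Then $0\le f_T(c)\le\tau$.

### 3.2 Utility-Based Model

**Definition 3.2 (Utility-based model [BCH+23, Definitions 3.5 and 3.6]).** Fix intrinsic utilities $\omega\in\mathbb R_{>0}^C$ and $\theta\in(0,1]$. Put $\theta_1=1$ and $\theta_2=\theta$. Each voter draws utilities $w_c$ uniformly from $[0,\omega_c]$, independently across voters and candidates. The voter's *latent ranking* sorts the $w_c$ in decreasing order. The *observed ranking* sorts the values $\widehat w_c=\theta_g w_c$, where $c\in G_g$.

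We call $\widehat\omega_c=\theta_g\omega_c$ the *cap* of $c$. A voter's *favorite* is the top candidate of the latent ranking. For latent rankings $\succ_1,\dots,\succ_n$, the *expected score* and the *realized score* are

$$
\overline F(S)=\mathbb E\,f(S,\succ_1)\qquad\text{and}\qquad F(S)=\sum_{v=1}^n f(S,\succ_v).
$$

Let $\Phi$ and $\mathrm{OPT}$ be their respective maxima over all committees.

### 3.3 Representational Constraints

Fix $k_2=\ell$ and $k_1=k-\ell$. A committee *meets the quota* if it has exactly $k_g$ members of each $G_g$. We call $\omega$ *admissible* if some set $M$ of $k$ candidates with the largest intrinsic utilities meets the quota. This is the assumption, also made in [BCH+23, Theorem 4.2], that the correct quota is given.

**Problem 1 (Number of voters needed).** An algorithm receives $G_1,G_2,k,\ell$, and $n$ observed rankings generated from an unknown admissible $\omega$. How large must $n$ be for it to output, with high probability, a committee $S$ that meets the quota and has $\overline F(S)\ge(1-\varepsilon)\Phi$?

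## 4 Algorithmic Results for Problem 1

### 4.1 Exceedance Counts

The algorithm compares two members of one group, using only the voters who place at least one of them high relative to a reference set.

**Definition 4.1 (Exceedance count).** Let $c\ne c'$ be in the same group, $R\in\{G_1,G_2,C\}$, and $0\le j<m$. Then $Z_{R,j}(c,c')$ is the number of observed rankings in which $c$ is above $c'$ and at most $j$ members of $R$ are above $c$.

> **Algorithm 1.** The input includes a failure probability $\delta$. Put $L=\ln(12m^3/\delta)$.
>
> 1. Draw an arc $c\to c'$ if $\sqrt{Z_{R,j}(c,c')}-\sqrt{Z_{R,j}(c',c)}>4\sqrt L$ for some $R$ and $j$.
> 2. Sort each group topologically, with tails before heads. If there is a cycle, use any order.
> 3. Return the set $S$ of the first $k_g$ candidates of each $G_g$.

The algorithm does not use $f$, $\theta$, or $\varepsilon$. It takes $O(nm^2+m^3)$ arithmetic operations.

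### 4.2 Main Theorem

**Theorem 4.2 (Algorithmic result for Problem 1).** There is an absolute constant $K$ with the following property. Let $\omega$ be admissible, $0<\varepsilon,\delta<1$, and

$$
n\ge K\,\Psi\,\varepsilon^{-2}\ln(m/\delta).
$$

With probability at least $1-\delta$, the output of Algorithm 1 satisfies $\overline F(S)\ge(1-\varepsilon)\Phi$ for all score functions simultaneously. For each fixed score function, it also satisfies $F(S)\ge(1-\varepsilon)\mathrm{OPT}$ with probability at least $1-\delta$.

**Proof overview of Theorem 4.2.** With high probability every arc points from a better candidate to a worse one, so the algorithm can safely try all the tests. The analysis then chooses a test suited to each mistake. If many candidates are misplaced, they have similar utilities and serve as references for each other. If a very small gap in utility matters for the score, then many rivals lie near the top, and those rivals serve as references. The three terms of $\Psi$ correspond to rivals in the same group, rivals shifted down relative to the pair, and rivals shifted up.

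### 4.3 Applications

For SNTV, Theorem 4.2 gives $O(m^2\ln(m/\delta)/(k\varepsilon^2))$ voters for every $\theta$, since $\Psi\le 2m^2/k$. The same proof gives smaller bounds for the other two rules.

**Corollary 4.3 (Borda and $\ell_1$-CC).** For every $\theta$ and admissible $\omega$, Algorithm 1 achieves $\overline F(S)\ge(1-\varepsilon)\Phi$ with probability $1-\delta$ using $O(\varepsilon^{-2}\ln(m/\delta))$ voters for Borda and $O(k\varepsilon^{-2}\ln(m/\delta))$ voters for $\ell_1$-CC.

## 5 Proofs of the Results in Section 4

### 5.1 Proof of Theorem 4.2: Main Algorithmic Result

Put

$$
p_{R,j}(c,c')=\frac{\mathbb E\,Z_{R,j}(c,c')}{n},\qquad \xi=8\sqrt{L/n},\qquad N=\frac{k}{\Pr[\text{the favorite is in }M]}.
$$

The *gap* of a pair with $\omega_c\ge\omega_{c'}$ is $1-\omega_{c'}/\omega_c$. We use four lemmas, proved in Section 5.2.

**Lemma 5.1 (Arcs are reliable).** There is an event $\mathscr E$ of probability at least $1-\delta/2$ on which the following hold for all distinct $c,c'$ in the same group. If there is an arc $c\to c'$, then $\omega_c>\omega_{c'}$. If there is none, then $\sqrt{p_{R,j}(c,c')}\le\sqrt{p_{R,j}(c',c)}+\xi$ for all $R,j$.

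**Lemma 5.2 (Cost of an exchange).** The probability of being the favorite is nondecreasing in intrinsic utility across candidates. Moreover, $\overline F(M)=\Phi$, $k\le N\le m$, and $\tau\le N\Phi/k$. Let $|T|=k-1$, let $c,c'\notin T$ have gap $\Delta\geq0$, and put $V=\sum_{d\in T}(1-\omega_c/\omega_d)_+$. Then

$$
\overline F(T+c)-\overline F(T+c')\le\Delta\min\Big\{\tau,\frac{2\Phi+5\tau}{1+V}\Big\}\le\frac{7N\Delta}{k(1+V)}\,\Phi .
$$

**Lemma 5.3 (Resolution of a reference group).** Assume $\mathscr E$. Let $c,c'$ be in the same group, with gap $\Delta>0$ and no arc $c\to c'$. Let $R\in\{G_1,G_2\}$ and $0<z\le\min\{y,\widehat\omega_{c'}\}$. Put

$$
V=\sum_{d\in R}\Big(1-\frac y{\widehat\omega_d}\Big)_+,\qquad D=\sum_{d\in R:\ \widehat\omega_d\ge z}\frac z{\widehat\omega_d},
$$

and suppose $D>0$. Then $\Delta\le4\xi\sqrt q+2\xi^2$, where

$$
q=\min\Big\{1,\ \Big(1-\frac z{\widehat\omega_{c'}}\Big)+\frac{4(1+\sqrt V)}D+4\sqrt{\frac{1-z/y}D}\Big\}.
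$$

**Lemma 5.4 (Realized and expected scores).** Fix $f$ and $0<\varepsilon,\delta<1$. If $n\ge3m\varepsilon^{-2}\ln(2m/\delta)$, then with probability at least $1-\delta$ every committee $T$ has $|F(T)/n-\overline F(T)|\le\varepsilon\Phi$.

*Proof of Theorem 4.2 assuming Lemmas 5.1–5.4.* Assume $\mathscr E$, so that the arcs are acyclic. Take $K$ large enough that $\xi\le1/10$. Fix any score function with $\Phi>0$.

**Step 1 (Reduction to one pair per group).** Turn $M$ into $S$ by exchanging members of $M\setminus S$ for members of $S\setminus M$ in the same group. Let $\Lambda_g\Phi$ be the total loss in $\overline F$ from the exchanges in $G_g$, and let $r\le k_g$ be their number.

If $r\ge1$, let $c$ have the largest intrinsic utility in $(M\setminus S)\cap G_g$, and let $c'$ have the smallest in $(S\setminus M)\cap G_g$. Let $\Delta$ be their gap. If $r=0$ or $\Delta=0$, then $\Lambda_g=0$, so assume otherwise.

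Since $c'$ precedes $c$ in the topological order, there is no arc $c\to c'$. Lemma 5.3 with $q\le1$ gives $\Delta\le1/2$. All $2r$ exchanged candidates have intrinsic utility in $[\omega_{c'},\omega_c]$.

Put $V=\sum_{d\in G_g}(1-\omega_c/\omega_d)_+$. Every candidate contributing to $V$ lies in $M\cap S$, and hence in every intermediate committee. Lemma 5.2 therefore gives

$$
\Lambda_g\le\frac{7Nr\Delta}{k(1+V)}. \tag{2}
$$

We will use the following consequence of Lemma 5.3 and the AM–GM inequality:

$$
q\lesssim q_0+\Delta\quad\Longrightarrow\quad\Delta\lesssim\xi\sqrt{q_0}+\xi^2. \tag{3}
$$

**Step 2 (The misplaced candidates as references).** Apply Lemma 5.3 with $R=G_g$, $y=\widehat\omega_c$, and $z=\widehat\omega_{c'}$. Its $V$ equals ours, and $D\ge2r(1-\Delta)\ge r$. Thus $q\lesssim(1+V)/r+\Delta$, and

$$
\Delta\lesssim\xi\sqrt{(1+V)/r}+\xi^2. \tag{4}
$$

Substituting into (2),

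$$
\Lambda_g\lesssim\xi\,\frac{k_g}k\sqrt{\frac{N^2}{k_g}}+m\xi^2. \tag{5}
$$

If $N\le2k$, this is $O(\xi\sqrt m+m\xi^2)$, which suffices for Step 4.

**Step 3 (The rivals as references).** Suppose $N>2k$. Let $\omega^*=\min_{d\in M}\omega_d$, so that $\omega_{c'}\le\omega^*\le\omega_c$. Let $y_0$ be the median of $\max_dw_d$, that is,

$$
\prod_{d\in C}\min\{1,y_0/\omega_d\}=1/2 .
$$

If $\max_dw_d>\omega^*$, then the favorite is in $M$, which has probability $k/N<1/2$. Hence $y_0<\omega^*$, and the set $U=\{d:\omega_d>y_0\}$ contains $M$. We record three facts.

* The product formula gives $\sum_d(1-y_0/\omega_d)_+\le\ln2$, and $y_0/\omega_d\ge1/2$ for every $d$.
* A member of $M$ is the favorite whenever it alone exceeds $y_0$. This has probability at least $(1-y_0/\omega^*)/2$. Summing over $M$ gives $1-y_0/\omega^*\le2/N$.
* The favorite is in $U$ with probability at least $1/2$. The probability of being the favorite averages $1/N$ over $M$ and is at most $1/N$ elsewhere. Hence $|U|\ge N/2$.

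Choose $h$ with $|U\cap G_h|\ge N/4$. In particular, $N\le4m_h$. Put $s=\min\{y_0,\omega_{c'}\}$. Then $s/y_0\ge1-\Delta$ and $s/\omega_{c'}\ge1-2/N$.

Apply Lemma 5.3 with

$$
R=G_h,\qquad y=\theta_hy_0,\qquad z=\min\{\theta_g,\theta_h\}\,s .
$$

In this application $V\le\ln2$, and the members of $U\cap G_h$ give $D\ge Nz/(8y)$.

*Case A ($h=g$).* Here $1-z/\widehat\omega_{c'}\le2/N$, $1-z/y\le\Delta$, and $D\ge N/16$. Hence $q\lesssim1/N+\Delta$.

*Case B ($g=1$, $h=2$).* The only change is that $1-z/\widehat\omega_{c'}\le1-\theta+2/N$. Hence $q\lesssim1/N+(1-\theta)+\Delta$.

*Case C ($g=2$, $h=1$).* Here $1-z/\widehat\omega_{c'}\le2/N$, $1-z/y\le1-\theta+\Delta$, and $D\ge\theta N/16$. Put $x=(1-\theta)/(\theta N)$, so that $1/(\theta N)=1/N+x$. We get $q\lesssim1/N+x+\sqrt x+\Delta$. Since $q\le1$, the term $x$ can be dropped.

Define $\rho_1(N)=1-\theta$ and $\rho_2(N)=\sqrt{(1-\theta)/(\theta N)}$. In all three cases, (2) and (3) give

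$$
\Lambda_g\lesssim\xi\,\frac{k_g}k\sqrt{N+\mathbf 1[h\ne g]\,N^2\rho_g(N)}+m\xi^2. \tag{6}
$$

**Step 4 (Completing the proof).** When $N>2k$, take the smaller of (5) and (6), and use $N\le\min\{m,4m_h\}$. Together with the case $N\le2k$, this shows

$$
\Lambda_g\lesssim\xi\sqrt\Psi+m\xi^2 .
$$

For large $K$, we obtain $\overline F(S)\ge(1-\varepsilon/3)\Phi$. The event $\mathscr E$ does not depend on $f$, so the first claim follows.

For the second, apply Lemma 5.4 with $\varepsilon/3$ and $\delta/2$. Then $F(S)/n\ge(1-2\varepsilon/3)\Phi$ and $\mathrm{OPT}/n\le(1+\varepsilon/3)\Phi$. Hence $F(S)\ge(1-\varepsilon)\mathrm{OPT}$. ∎

### 5.2 Proofs of Lemmas 5.1–5.4: Exchanges and Tests

Let $c,c'$ have gap $\Delta>0$, and let $E=\{w_c>\omega_{c'}\}$. This event has probability $\Delta$, and on it $c$ is above $c'$. Conditioned on its complement, $w_c$ and $w_{c'}$ are independent and identically distributed. By symmetry, for $c,c'\notin T$,

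$$
\overline F(T+c)-\overline F(T+c')=\Delta\,\mathbb E[f(T+c)-f(T+c')\mid E]\ge0. \tag{7}
$$

If $c$ and $c'$ are in the same group, the same argument applies to the observed ranking:

$$
p_{R,j}(c,c')-p_{R,j}(c',c)=\Delta\Pr[\text{at most }j\text{ members of }R\text{ are above }c\mid E]\ge0. \tag{8}
$$

Both differences vanish when $\Delta=0$.

*Proof of Lemma 5.1.* Let $Z$ be binomial with mean $\mu$. By the Chernoff and Bernstein inequalities, with probability at least $1-2e^{-L}$,

$$
\mu-\sqrt{2\mu L}\le Z\le\mu+\sqrt{2\mu L}+2L/3 .
$$

This implies $|\sqrt Z-\sqrt\mu|\le2\sqrt L$. Let $\mathscr E$ be the event that the last inequality holds for all of the at most $3m^3$ counts. It has probability at least $1-\delta/2$.

On $\mathscr E$, an arc forces $p_{R,j}(c,c')>p_{R,j}(c',c)$ for some $R,j$. By (8), this rules out $\omega_c\le\omega_{c'}$. If there is no arc, the triangle inequality gives the stated bound. ∎

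*Proof of Lemma 5.2.* By (7), $M$ maximizes $\overline F$. Applying (7) to SNTV with $T=\emptyset$ gives the claim about favorites, and hence $k\le N\le m$. Since $f(M)\ge\tau$ whenever the favorite is in $M$, we have $\Phi\ge\tau k/N$.

Now assume $\Delta>0$ and put $x=\mathbb E[f_T(c)\mid E]\le\tau$. By (7), the cost of the exchange is at most $\Delta x$. It remains to show that $Vx\le2\Phi+4\tau$, and we may assume $V>0$.

Let $d_1,\dots,d_X$ be the members of $T$ with $w_d>\omega_c$. They are all above $c$, so

$$
f_{\{d_1,\dots,d_{i-1}\}}(d_i)\ge f_{\{d_1,\dots,d_{i-1}\}}(c)\ge f_T(c).
$$

Summing over $i$ gives $Xf_T(c)\le f(T)$. Therefore

$$
Vf_T(c)\le2f(T)+V\tau\,\mathbf 1[X<V/2].
$$

The variable $X$ is independent of $E$, with mean $V$ and variance at most $V$. By Chebyshev's inequality, $\Pr[X<V/2]\le4/V$. Raising $w_c$ cannot increase $f(T)$, so $\mathbb E[f(T)\mid E]\le\overline F(T)\le\Phi$. Taking expectations given $E$ finishes the proof. ∎

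*Proof of Lemma 5.3.* Let $R'=\{d\in R\setminus\{c,c'\}:\widehat\omega_d\ge z\}$, and put $u_d=z/\widehat\omega_d$. Let $X$ count the members of $R'$ with $\widehat w_d>z$, and let $Y=|R'|-X$. Put $D'=\mathbb EY\ge D-2$ and $\sigma^2=\operatorname{Var}X$.

For $d\in R'$ we have $1-u_d\le(1-y/\widehat\omega_d)_++(1-z/y)$. Hence

$$
\sigma^2=\sum_{d\in R'}u_d(1-u_d)\le V+(1-z/y)D. \tag{9}
$$

Take $j=\min\{m-1,\lfloor\mathbb EX+\sigma\rfloor\}$. By Cantelli's inequality, $\Pr[X\le j]\ge1/2$. On $E$, every member of $R$ above $c$ is counted by $X$, and $X$ is independent of $E$. Thus (8) and Lemma 5.1 give

$$
\Delta/2\le p_{R,j}(c,c')-p_{R,j}(c',c)\le2\xi\sqrt{p_{R,j}(c',c)}+\xi^2 .
$$

It remains to prove $p_{R,j}(c',c)\le q$. The event $\widehat w_{c'}>z$ has probability $1-z/\widehat\omega_{c'}$. Condition on its complement and on the set of $Y$ members of $R'$ below $z$. The number of these that are above $c'$ is then uniform on $\{0,\dots,Y\}$. So, given $\widehat w_{c'}\le z$, the probability that at most $j$ members of $R$ are above $c'$ is at most

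$$
\mathbb E\frac{(j-X+1)_+}{Y+1}\le\mathbb E\frac{(Y-D'+\sigma+1)_+}{Y+1}\le\sqrt2\,(1+\sigma)\sqrt{\mathbb E(Y+1)^{-2}},
$$

by Cauchy–Schwarz. Since $\mathbb E(1-x)^Y\le e^{-xD'}$ for $x\in[0,1]$,

$$
\mathbb E\frac1{(Y+1)^2}\le\mathbb E\frac2{(Y+1)(Y+2)}=2\int_0^1x\,\mathbb E(1-x)^Y\,dx\le\frac2{D'^2}.
$$

Reading $1/0$ as $\infty$, the conditional probability is at most

$$
\min\Big\{1,\frac{2(1+\sigma)}{D'}\Big\}\le\frac{2(1+\sigma)+2}{D'+2}\le\frac{4(1+\sigma)}D .
$$

Substituting (9) gives $p_{R,j}(c',c)\le q$. ∎

*Proof of Lemma 5.4.* By submodularity, a uniformly random committee has mean value at least $(k/m)f(C)$ under any ranking. So $f(T)\le f(C)\le m\Phi/k$ always, and $\operatorname{Var}f(T)\le m\Phi^2/k$. Bernstein's inequality bounds the failure probability for one committee by $2\exp(-nk\varepsilon^2/(3m))$. A union bound over at most $m^k$ committees completes the proof. ∎

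### 5.3 Proof of Corollary 4.3: Borda and $\ell_1$-CC

Assume $\mathscr E$ and $\xi\le1/10$, and use the exchanges of Step 1. For Borda, a random committee shows that $\Phi\ge k\tau/2$. By Lemmas 5.2 and 5.3, each of the at most $k$ exchanges costs $O(\xi\tau)$. The relative loss is $O(\xi)$.

For $\ell_1$-CC, a random candidate shows that $\Phi\ge\tau/2$. Lemma 5.2 then gives $\Lambda_g\le12r\Delta/(1+V)$. By (4), this is $O(\xi\sqrt k+k\xi^2)$. ∎

## 6 Impossibility Results for Problem 1

We now show that no use of the rankings improves on Theorem 4.2 by more than the logarithmic factor. Let $\Psi'$ be obtained from (1) by replacing $1/k_1$ and $1/k_2$ inside the minima by $1/k$. If each $k_g$ is zero or $\Omega(k)$, then $\Psi'=\Theta(\Psi)$.

**Theorem 6.1 (Impossibility result for Problem 1).** Let $f$ be SNTV, $m_1,m_2\ge3k$, $\theta\in(0,1]$, and $0<\varepsilon\le1/150$. Consider a randomized algorithm that knows every parameter except $\omega$ and reads $n$ full observed rankings. Suppose that for every admissible $\omega$ it outputs a committee $S$ with $\overline F(S)\ge(1-\varepsilon)\Phi$ with probability at least $3/4$.

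1. If its output always meets the quota, then $n\gtrsim\Psi/\varepsilon^2$.
2. In any case, $n\gtrsim\Psi'/\varepsilon^2$.

The same conclusions follow from the guarantee $F(S)\ge(1-\varepsilon)\mathrm{OPT}$, provided $n\ge3m\varepsilon^{-2}\ln(24m)$.

For nonnegative measures on a finite set, let $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Then $H^2(P,Q)\le\sum(P-Q)^2/Q$. For probability measures we use the standard inequalities $H^2/2\le\mathrm{TV}\le H$ [Tsy09, Section 2.4]. We also use that $H^2$ is jointly convex, subadditive over products, and nonincreasing under randomized post-processing.

The main step bounds the information that an entire ranking carries about one candidate.

**Lemma 6.2 (Information in one observed ranking).** Consider $A_1\ge1$ advantaged and $A_2\ge1$ disadvantaged candidates, all with intrinsic utility $1$. Let $Q$ be the law of the observed ranking. Let $Q^a$ be its law after the intrinsic utility of one candidate $a$ is raised to $1/(1-\Delta)$, where $0<\Delta\le1/2$. Then $H^2(Q^a,Q)\lesssim J\Delta^2$ for each of the following choices:

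* (a) $J=A_1+A_2$;
* (b) $J=A_1+\dfrac1{1-\theta}$, if $a$ is advantaged and $\theta<1$;
* (c) $J=A_2+\sqrt{\dfrac{\theta A_1}{1-\theta}}$, if $a$ is disadvantaged and $\theta<1$.

*Proof of Theorem 6.1 assuming Lemma 6.2.* We prove the claims for the expected score under the weaker hypotheses $\varepsilon\le1/50$ and success probability $2/3$. This also covers the realized score. Indeed, by Lemma 5.4 with $\delta=1/12$, the realized guarantee implies $\overline F(S)\ge(1-3\varepsilon)\Phi$ with probability at least $2/3$.

**Step 1 (The instances).** Fix $g$ with $k_g\ge1$, and let $h$ be the other group. Put $\kappa=k_g$ for the first claim and $\kappa=k$ for the second. In both cases $|S\cap G_g|\le\kappa$.

Choose disjoint blocks $B_1,\dots,B_{k_g}\subseteq G_g$ of size $b=\lceil2\kappa/k_g\rceil$. They fit, because $bk_g\le3\kappa\le m_g$. Choose a set of $N$ *active* candidates that contains all the blocks and all of $G_h$. We specify it in Step 4. Put

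$$
\Delta=\frac{50\,\varepsilon k}{k_gN},\qquad\text{so that}\qquad k_g\Delta\le\frac kN\le\frac13 .
$$

Pick a *good* candidate $a_i$ uniformly and independently from each block. For a small $\zeta>0$, assign intrinsic utilities as follows:

* $1/(1-\Delta)$ to the good candidates;
* $1+\zeta$ to $k_h$ fixed members of $G_h$;
* $1$ to the other active candidates;
* $\zeta$ to the inactive candidates.

The top $k$ candidates are unique and meet the quota, so every such instance is admissible. We will let $\zeta\to0$ with all other parameters fixed. In this limit the inactive candidates come last, in an order that carries no information.

**Step 2 (Success requires most good candidates).** In the limit, the favorite is a good candidate if some utility exceeds $1$. Otherwise it is uniform among the active candidates. So an active candidate that is not good is the favorite with probability $\pi_0=(1-\Delta)^{k_g}/N$. A good candidate is the favorite with probability $\pi_0+\pi_1$, where

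$$
\pi_1=\frac{1-(1-\Delta)^{k_g}}{k_g}\in[\Delta/2,\Delta].
$$

Hence $\Phi=k\pi_0+k_g\pi_1\le2k/N$. A committee that misses more than $k_g/10$ good candidates loses at least $k_g\Delta/20\ge1.25\,\varepsilon\Phi$.

For all small $\zeta$, success therefore requires at least $0.9k_g$ good candidates. Consequently,

$$
\sum_i\Pr[a_i\in S]\ge0.6\,k_g. \tag{10}
$$

**Step 3 (Finding them requires information).** Let $\eta$ be the largest total variation distance between the laws of the algorithm's input in two situations: one of our instances, and the same instance with one good candidate lowered to utility $1$.

Let $\Pr_{-i}$ denote the random experiment in which $a_i$ is lowered. In it, the output is independent of $a_i$. Therefore

$$
\Pr[a_i\in S]\le\Pr\nolimits_{-i}[a_i\in S]+\eta=\frac{\mathbb E_{-i}|S\cap B_i|}b+\eta\le\frac{\mathbb E|S\cap B_i|}b+2\eta .
$$

The sum over $i$ is at most $\kappa/b+2k_g\eta\le k_g(1/2+2\eta)$. By (10),

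$$
\eta\ge1/20 \tag{11}
$$

for all small $\zeta$, and hence in the limit.

**Step 4 (Bounding the information).** Work in the limit, and consider one voter. The event that a good candidate other than $a_i$ has utility above $1$ has probability at most $k_g\Delta$. Given this event, lowering $a_i$ changes the law of the ranking by at most $\Delta$ in total variation. Given its complement, the two laws on the active candidates are $Q^{a_i}$ and $Q$.

By convexity, the squared Hellinger distance for one voter is at most $H^2(Q^{a_i},Q)+2k_g\Delta^2$. This is $O(J\Delta^2)$ for every applicable $J$ in Lemma 6.2, since $J\ge k_g$. Thus $\eta^2\lesssim nJ\Delta^2$, and (11) gives

$$
n\gtrsim\frac{k_g^2}{k^2}\cdot\frac{N^2}{J\varepsilon^2}.
$$

We apply this bound in three ways.

* Choose $g$ with $k_g\ge k/2$, and make every candidate active. Part (a) gives $n\gtrsim m/\varepsilon^2$.
* If $k_1\ge1$ and $\theta<1$, take $g=1$ with only the blocks and $G_2$ active. Then $N\ge m_2$, and part (b) gives $J\le3\kappa+1/(1-\theta)$.
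* If $k_2\ge1$ and $\theta<1$, take $g=2$ with only the blocks and $G_1$ active. Then $N\ge m_1$, and part (c) gives $J\le3\kappa+\sqrt{\theta m_1/(1-\theta)}$.

These yield every nonzero term of $\Psi$ when $\kappa=k_g$, and every nonzero term of $\Psi'$ when $\kappa=k$. ∎

To prove Lemma 6.2, we compare raising one candidate with raising its whole group, which merely changes $\theta$. We then add fictitious candidates to balance the two resulting error terms. This last step produces the exponent $3/2$.

*Proof of Lemma 6.2.* The two laws can be coupled to agree with probability $1-\Delta$, so

$$
H^2(Q^a,Q)\le2\Delta. \tag{12}
$$

For a vector $u$ of caps and a ranking $\pi$, let $\mathrm{vol}_u(\pi)$ be the volume of the points of $\prod_d[0,u_d]$ whose coordinates are ordered as $\pi$. The probability of $\pi$ is $\mathrm{vol}_u(\pi)/\prod_du_d$. The volume is nondecreasing in each cap and homogeneous of degree $N=A_1+A_2$.

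Put $\widetilde Q^a=Q^a/(1-\Delta)$. Then $H(\widetilde Q^a,Q^a)\lesssim\Delta$.

**Step 1 (Raising all candidates).** For (a), we may assume $N\Delta\le1$ by (12). Comparing with the case in which every cap is divided by $1-\Delta$ gives

$$
Q\le\widetilde Q^a\le(1-\Delta)^{-N}Q .
$$

It follows that

$$
H^2(\widetilde Q^a,Q)\le\sum_\pi\frac{(\widetilde Q^a(\pi)-Q(\pi))^2}{Q(\pi)}\le\big((1-\Delta)^{-N}-1\big)\frac\Delta{1-\Delta}\lesssim N\Delta^2 .
$$

The triangle inequality proves (a).

**Step 2 (Raising one group).** Let $a$ belong to group $g$. Let $Q^*$ be the law obtained by raising all $A_g$ members of that group to utility $1/(1-\Delta)$, and put $\widetilde Q^*=(1-\Delta)^{-A_g}Q^*$. Monotonicity of the volume gives $Q\le\widetilde Q^a\le\widetilde Q^*$.

If $a$ is not the first of its group in $\pi$, its cap is a redundant constraint, and so $\widetilde Q^a(\pi)=Q(\pi)$. Both $Q$ and $\widetilde Q^*$ are invariant under relabeling the group. Hence

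$$
H^2(\widetilde Q^a,Q)\le H^2(\widetilde Q^*,Q)/A_g .
$$

If $A_g\Delta\le1$, then $H(\widetilde Q^*,Q^*)\lesssim A_g\Delta$, and the triangle inequality gives

$$
H^2(Q^a,Q)\lesssim A_g\Delta^2+\frac{H^2(Q^*,Q)}{A_g}. \tag{13}
$$

If $A_g\Delta>1$, then (13) follows from (12).

**Step 3 (Changing the bias).** The law $Q$ can be sampled as follows. Mark each advantaged candidate independently with probability $1-\theta$; these are the candidates whose utility exceeds $\theta$. List the marked candidates in uniformly random order, followed by all the others in uniformly random order.

The law $Q^*$ has the same description with $\theta$ replaced by $\theta'$. Here $\theta'=\theta(1-\Delta)$ if $g=1$, and $\theta'=\theta/(1-\Delta)$ if $g=2$, provided $\theta'\le1$. In both cases $|\theta'-\theta|\le2\theta\Delta$. Comparing the marks gives

$$
H^2(Q^*,Q)\le A_1\frac{(\theta'-\theta)^2}{\theta(1-\theta)}\le\frac{4\theta A_1}{1-\theta}\Delta^2 .
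$$

So whenever $\theta'\le1$,

$$
H^2(Q^a,Q)\lesssim\Delta^2\Big(A_g+\frac{\theta A_1}{(1-\theta)A_g}\Big). \tag{14}
$$

For $g=1$, this proves (b).

**Step 4 (Adding fictitious candidates).** Let $g=2$, and first suppose $\theta'\le1$. Adding disadvantaged candidates of utility $1$ cannot decrease $H(Q^a,Q)$, because deleting them from the ranking is post-processing. So (14) holds with $A_2$ replaced by any larger integer. Choosing $\max\{A_2,\lceil\sqrt{\theta A_1/(1-\theta)}\rceil\}$ proves (c).

Finally, suppose $\theta'>1$. Then $1-\theta<\Delta$ and $\theta>1/2$. By (a) and (12),

$$
H^2(Q^a,Q)\lesssim\Delta^2\big(A_2+\min\{A_1,1/\Delta\}\big)\le\Delta^2\big(A_2+\sqrt{A_1/\Delta}\big).
$$

Since $1/\Delta\le2\theta/(1-\theta)$, this proves (c) as well. ∎

## 7 Case Study: Truncated Rankings

The observed SNTV score depends only on first positions, whereas Algorithm 1 reads entire rankings. We now interpolate between the two. Suppose the algorithm sees only the first $t\le m$ entries of each observed ranking. Put

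$$
\varphi(j)=\Pr[\mathrm{Bin}(m_1,1-\theta)\le j].
$$

**Theorem 7.1 (Number of voters at depth $t$).**

1. If $t\ge k$, then $O\big(m^2\varepsilon^{-2}\ln(m/\delta)/\varphi(t-k)\big)$ voters suffice for Problem 1, for all score functions simultaneously, with probability at least $1-\delta$.
2. Let $f$ be SNTV, $m_1,m_2\ge3k$, $\ell\ge1$, and $\varepsilon\le1/150$. Any algorithm that achieves $\overline F(S)\ge(1-\varepsilon)\Phi$ with probability at least $3/4$ for every admissible $\omega$ needs $n\ge e^{-2k/\ell}/(20\,\varphi(t-1))$.

*Proof of Part 1.* Run Algorithm 1 using only $R=C$ and $j=t-1$. These counts are determined by the visible entries, and Lemma 5.1 holds for them. Assume $\mathscr E$, and take $c,c',\Delta$ as in Step 1 of the proof of Theorem 4.2.

Put $x=\varepsilon/(2m)$. It suffices to show $\Delta\le x$ in each group, because Lemma 5.2 then bounds the total loss by $kx\tau\le\varepsilon\Phi$. Suppose instead that $\Delta>x$, and let

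$$
\rho=\Pr[c\text{ is among the first }t\text{ observed entries}\mid E].
$$

Consider the event that $w_c>(1-x)\omega_c$ and that $w_d\le(1-x)\omega_d$ for all $d\notin M$. It implies $E$ and has probability at least $x/2$. On this event, a candidate $d\notin M$ can be observed above $c$ only if $d\in G_1$ and $w_d>\theta(1-x)\omega_d$. Conditionally, these inequalities hold independently, each with probability $1-\theta$. At most $k-1$ members of $M$ are above $c$. Hence

$$
\Delta\rho\ge x\,\varphi(t-k)/2 .
$$

Write $p=p_{C,t-1}(c,c')$ and $p'=p_{C,t-1}(c',c)$. The probability that at most $t-1$ candidates other than $c,c'$ have observed utility above $\widehat\omega_{c'}$ is at least $p'$ and at most $\rho$. So $p'\le\rho$, and (8) gives $p=p'+\Delta\rho\le2\rho$. By Lemma 5.1,

$$
\Delta\rho=p-p'\le\xi(\sqrt p+\sqrt{p'})\le3\xi\sqrt\rho .
$$

Thus $9\xi^2\ge\Delta^2\rho\ge x^2\varphi(t-k)/2$. This is false for the stated number of voters, with a large enough constant. ∎

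*Proof of Part 2.* Use the instances of Theorem 6.1 with $g=2$, $\kappa=k$, and every candidate active. Steps 1–3 of that proof apply to truncated inputs, so $\eta\ge1/20$.

Suppose at least $t$ advantaged candidates have utility above $\theta/(1-\Delta)$. Then the visible entries do not depend on the utilities in $G_2$. This condition fails with probability at most $(1-\Delta)^{-m_1}\varphi(t-1)$. To see this, condition $m_1$ independent uniform variables on $[0,1]$ to be at most $1-\Delta$, and rescale them. The utilities $1+\zeta$ only reduce the failure probability.

Since $m_1\Delta\le k/\ell$ and $\Delta\le1/2$, coupling the voters gives $\eta\le n\,e^{2k/\ell}\varphi(t-1)$. ∎

**Remark 7.2 (The critical depth).** Fix $\theta\in(0,1)$, $k$, $\ell\ge1$, and $\varepsilon\le1/150$, and let $3k\le m_2\le\mathrm{poly}(m_1)$. If $t\ge(1-\theta)m_1+k$, then $\varphi(t-k)\ge1/2$, and polynomially many voters suffice. If $t\ge k$ and $t/m_1\to\lambda<1-\theta$, standard binomial tail estimates show that the number of voters needed for SNTV is

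$$
\exp\Big(m_1\Big(\lambda\ln\frac\lambda{1-\theta}+(1-\lambda)\ln\frac{1-\lambda}\theta+o(1)\Big)\Big).
$$

At $t=1$, Part 2 gives $\Omega(\theta^{-m_1})$. So the exponential behavior found in [BCH+23] holds for every algorithm that accesses the rankings only through the observed SNTV score.

## 8 Conclusion and Future Work

In the utility-based model with uniform noise and the correct quota, the exponential bounds of [BCH+23] can be lowered to $O(\Psi\log m/\varepsilon^2)$. Under the hypotheses of Theorem 6.1, they cannot be lowered below $\Omega(\Psi/\varepsilon^2)$ for SNTV. Their conclusion that Borda is easier to debias than SNTV remains true for arbitrary algorithms. With fixed nonzero bias, small fixed error, equal groups, and a fixed committee size with seats for both, the comparison is $O(\log m)$ voters against $\Omega(m^2)$.

We have not closed the logarithmic gap, and we have not determined the optimal bound for each individual score function. Our exponents rely on the sharp upper endpoint of the uniform distribution, so other noise distributions may behave differently. Finally, the quota is supplied to the algorithm. When $\theta$ is known, the quota could instead be estimated from the rankings, and we leave the cost of doing so open.
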